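# Capped Probability-Proportional-to-Size Sampling Is Exactly Minimax in Cluster-Randomized Experiments under a Second-Moment Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A researcher planning a cluster-randomized experiment must decide which clusters to sample, how to assign treatment, and how to estimate the population average treatment effect (PATE). Xiong and Higgins (2020) recommend sampling with probability proportional to size (PPS), which is possible only if no cluster is too large. We determine the best strategy, judged by the worst-case ratio of mean squared error to the second moment of the potential outcomes. We find the minimax value exactly, for all known cluster sizes and every limit $s$ on the number of sampled clusters, over all adaptive designs and all estimators. It is attained by PPS sampling with probabilities capped at one, coin-flip assignment, and a shrunken Horvitz-Thompson estimator. When no cluster holds more than a fraction $1/s$ of the population, the value is $4/(1+\sqrt s)^2$ and every non-adaptive minimax design is a PPS design. The formula extends to stratified quotas and all other matroid constraints on the sample. For every non-matroid constraint, it fails for some cluster sizes. We also give the exact cost of unbiasedness, a bound on the cost of location invariance, and first-order optimality for bounded outcomes when no cluster dominates the variance.

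***Keywords—*** cluster-randomized experiment, Neyman-Rubin model, probability-proportional-to-size sampling, minimax risk, matroid

## 1 Introduction

Many interventions are delivered to whole villages, schools or clinics, although the effect of interest is an average over the people in them. A *cluster-randomized experiment* (CRE) that targets this *population average treatment effect* (PATE) samples clusters, assigns them to treatment, and samples units within them. Clusters often differ greatly in size, and either the design or the estimator must account for this.

Under simple random sampling (SRS) of clusters, the difference in means can be biased and the Horvitz-Thompson estimator is not location-invariant (Middleton and Aronow, 2015). Xiong and Higgins (2020) show that sampling with *probability proportional to size* (PPS) removes both defects. Their estimator (HT-PPS) also has smaller mean squared error than four competitors in simulations. This leaves open whether some other strategy does better, and which of the many PPS schemes to use. Moreover, a PPS sample of $s$ clusters exists only if no cluster holds more than a fraction $1/s$ of the population. In their data example this fails once $s>45$.

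We solve the design and estimation problems jointly and in finite samples. The risk of a strategy is the worst-case ratio of its mean squared error to the second moment of the potential outcomes. Let $w_c$ be the population share of cluster $c$, and let $\pi_c=\min(1,w_c/\kappa)$, where $\kappa$ makes these probabilities sum to $s$. We prove that the minimax risk is exactly $4\lambda$, where $\lambda$ solves

$$\sum_c\left(\sqrt{w_c}-\sqrt{\lambda\pi_c}\right)_+^2=\lambda .$$

The lower bound covers biased and nonlinear estimators, and designs that choose clusters, treatments and units after seeing earlier responses. It is attained by a non-adaptive design with inclusion probabilities $\pi_c$ and an explicit linear estimator. The exact minimax results for experiments known to us concern equally weighted units.

Section 2 sets up the problem and reviews earlier results. Section 3 gives the minimax strategy and conditions that a minimax design must satisfy. It also treats unbiasedness, location invariance, within-cluster sample sizes and bounded outcomes. Section 4 allows for stratification and identifies the sampling constraints under which the formula holds. Section 5 gives a numerical example. Proofs are in the appendices.

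## 2 Notation, assumptions, and preliminaries

There are $n$ units in $\ell$ clusters of known sizes $n_1,\dots,n_\ell$, and $w_c=n_c/n$. For a vector $x$ and a set $A$ of clusters, write $x(A)=\sum_{c\in A}x_c$.

### 2.1 Model of response and parameter of interest

Unit $k$ of cluster $c$ has a fixed real potential outcome $y_{kct}$ when its cluster receives treatment $t\in\{0,1\}$. Let $\mu_{ct}$ be the mean of these outcomes in cluster $c$, and let $\mu_t=\sum_c w_c\mu_{ct}$. The PATE is $\delta=\mu_1-\mu_0$.

### 2.2 Sampling and treatment assignment

A *design* measures units one at a time. At each step it uses a random seed and the responses seen so far either to stop or to choose another unit. When it first chooses a unit from a cluster, that cluster enters the sample $S$ and is permanently assigned a treatment of the design's choosing. The design is *non-adaptive* if its choices depend on the seed alone.

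The sample must always be *feasible*. Until Section 4 this means $|S|\le s$, for a given integer $1\le s\le\ell$.

Put $Z_c=1$, $-1$ or $0$ according as cluster $c$ is treated, a control or unsampled, and let $S_c=Z_c^2$. Let $\bar Y_c$ be the mean response of the units measured in a sampled cluster. A *strategy* is a design together with an estimator $\hat\delta$, which may be any measurable function of the seed and the data.

### 2.3 Risk of a strategy

Write $\mathrm{MSE}(\mathbf y)=\mathbb E(\hat\delta-\delta)^2$ and

$$M(\mathbf y)=\frac1{2n}\sum_{t=0}^1\sum_{c=1}^\ell\sum_{k=1}^{n_c}y_{kct}^2 .$$

The *risk* of a strategy is the smallest $R\in[0,\infty]$ such that

$$\mathrm{MSE}(\mathbf y)\le R\,M(\mathbf y)\quad\text{for all }\mathbf y. \tag{1}$$

If the strategy does not depend on the unit of measurement, so that $\mathrm{MSE}(b\mathbf y)=b^2\,\mathrm{MSE}(\mathbf y)$ for $b>0$, then $R$ is its largest mean squared error over $\{M\le1\}$. For other strategies the two criteria can differ. Section 3.6 treats fixed outcome classes.

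### 2.4 Earlier minimax results

For surveys with equal weights, Aggarwal (1959) and Bickel and Lehmann (1981) prove minimax properties of the sample mean. With unequal sizes, Cheng and Li (1983) obtain approximately minimax strategies, and exact ones for samples of size one. Stenger (1989) gives asymptotic solutions; see also Gabler (1990). Aronow and Lopatto (2026) show that independent sampling with capped proportional probabilities is exactly minimax for a survey total with bounded outcomes. Their result is restricted to unbiased estimators and constrains the expected sample size.

For experiments, Kandiros, Harshaw and Sävje (2026) bound minimax rates under moment restrictions. Karwa and Airoldi (2026) study bounded outcomes, and find the exact value $4/n$ for unbiased estimation without interference.

The closest results are those of Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). They solve the joint problem exactly for equally weighted units with bounded outcomes. The second paper includes a sampling stage, for which SRS is optimal. Our lower bounds share one of its devices: a prior under which the signed response has the same law in both arms. The shrinkage factor $\sqrt s/(1+\sqrt s)$ below goes back to Hodges and Lehmann (1950). For equal weights it also appears in these two papers and in Delarue and Lobel (2026).

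## 3 Minimax estimation of PATE

### 3.1 Capped PPS sampling of clusters

Define

$$\pi_c=\min(1,w_c/\kappa),\qquad r_c=w_c/\pi_c,\qquad r_*=\max_c r_c, \tag{2}$$

where $\kappa$ is chosen so that $\sum_c\pi_c=s$. If $s=\ell$, take $\kappa=\min_c w_c$. Then $r_*=\max(1/s,\max_c w_c)$. We say that *PPS is possible* if $n_c\le n/s$ for all $c$. In that case $\pi_c=sw_c$ and $r_c=1/s$.

Consider three conditions on a non-adaptive design.

- **(C1)** $\mathbb E S_c=\pi_c$ for all $c$.
- **(C2)** $\mathbb E Z_cZ_{c'}=0$ for $c\ne c'$, and $\mathbb E Z_cS_{c'}=0$ for all $c,c'$.
- **(C3)** $\mathrm{Var}(\sum_c x_cS_c)\le\sum_c\pi_cx_c^2$ for all $x\in\mathbb R^\ell$.

Condition (C2) holds if the sampled clusters are assigned by independent fair coin flips. For samples of size $s$, centering $x$ shows that (C3) says the scheme never has larger variance than sampling with replacement. This is known for Sampford sampling (Gabler, 1981) and conditional Poisson sampling (Qualité, 2008).

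Call a design *regular* if it satisfies (C1)–(C3) and draws an SRS of a fixed size $s_c\ge1$ in each sampled cluster. These samples must be independent of one another and of $Z$.

**Lemma 1.** *Regular designs with coin-flip assignment exist. For every feasible $S$ and every nonnegative nondecreasing function $\varphi$,*

$$\sum_{c\in S}\varphi(r_c)\le\sum_c\pi_c\,\varphi(r_c). \tag{3}$$

*Under (C1), the number of sampled clusters having each value of $r_c$ is nonrandom, and $\sum_{c\in S}r_c=1$.*

### 3.2 The minimax strategy

For $p\in[0,1]^\ell$, let $\lambda(p)$ be the solution $u>0$ of

$$\sum_c\left(\sqrt{w_c}-\sqrt{u\,p_c}\right)_+^2=u. \tag{4}$$

It exists and is unique, because the left side is continuous, nonincreasing, and equal to one at $u=0$. Write $\lambda=\lambda(\pi)$ and define

$$\hat\delta_*=2\sum_{c\in S}\alpha_cZ_c\bar Y_c,\qquad \alpha_c=\min\left(r_c,\sqrt{\lambda r_c}\right). \tag{5}$$

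Replacing $\alpha_c$ by $r_c$ gives the Horvitz-Thompson estimator $\hat\delta_{\rm HT}$.

**Theorem 2.** *For all cluster sizes and all $s$, every strategy has risk at least $4\lambda$. Every regular design with the estimator $\hat\delta_*$ has risk exactly $4\lambda$. In particular, when PPS is possible, the minimax risk is*

$$\frac4{(1+\sqrt s)^2},\qquad\text{and}\qquad\hat\delta_*=\frac{\sqrt s}{1+\sqrt s}\,\hat\delta_{\rm HT}.$$

The lemma and theorem are proved in Appendices A and B.

Thus unequal cluster sizes cost nothing as long as PPS is possible. To describe the general case, let $\lambda_0=\lambda(1,\dots,1)$ and $H=\sum_c\sqrt{w_c\pi_c}$. Solving (4) gives

$$\lambda=\begin{cases}\left(H+\sqrt{H^2-s+1}\right)^{-2},&\kappa>\lambda_0,\\[2pt] \lambda_0,&\kappa\le\lambda_0.\end{cases}$$

Indeed, for $u\ge\kappa$ the left side of (4) is the same at $p=\pi$ as at $p=(1,\dots,1)$, and for $u\le\kappa$ the equation is quadratic in $\sqrt u$. In the first case $\lambda<\kappa$. In the second case the budget is *saturated*: even sampling every cluster would not lower the risk.

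### 3.3 Necessity of PPS sampling

**Theorem 3.** *Consider a non-adaptive design with any estimator.*

*(a) If its inclusion probabilities are $p_c>0$, its risk is at least $4\lambda(p)$.*

*(b) Suppose $\lambda<r_c$ for all $c$. If its risk is $4\lambda$, then (C1)–(C3) hold.*

The proof is in Appendix C. The hypothesis of (b) holds whenever the budget is not saturated, and in particular when PPS is possible. In this range, a non-adaptive scheme for sampling and assigning clusters can be completed to a minimax strategy if and only if it satisfies (C1)–(C3). Condition (C3) is therefore the exact requirement on the joint inclusion probabilities.

### 3.4 Unbiasedness and location invariance

The estimator $\hat\delta_*$ is biased, and it changes when a constant is added to all outcomes. To obtain invariance we use leave-one-out centering, as in Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018):

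$$\hat\delta_{\rm L}=2\sum_{c\in S}\alpha_cZ_c\left(\bar Y_c-\sum_{c'\in S\setminus\{c\}}\frac{r_{c'}\bar Y_{c'}}{1-r_c}\right).$$

Let $M_0(\mathbf y)=\min_aM(\mathbf y-a)$ be the variance of the $2n$ potential outcomes.

**Theorem 4.** *(a) Among strategies that are unbiased for every $\mathbf y$, the minimax risk is $4r_*$. Every regular design with $\hat\delta_{\rm HT}$ attains it.*

*(b) Suppose $r_*<1$. Under a regular design with coin-flip assignment, $\hat\delta_{\rm L}$ is location-invariant and*

$$\mathrm{MSE}(\mathbf y)\le4\lambda\,\frac{1+r_*^2}{(1-r_*)^2}\,M_0(\mathbf y)\quad\text{for all }\mathbf y.$$

*No strategy satisfies such a bound with a coefficient of $M_0$ below $4\lambda$. If $\alpha_c$ is replaced by $r_c$, the estimator is also unbiased, and the bound holds with $r_*$ in place of $\lambda$.*

The proof is in Appendix D. When PPS is possible and $s=40$, the factor paid for invariance is less than $1.06$.

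### 3.5 Within-cluster sampling

Criterion (1) does not distinguish between within-cluster sample sizes, because outcomes may be constant within clusters. A finer comparison separates the two sources of variation. Let $\sigma_{ct}^2$ be the variance within cluster $c$ under treatment $t$, with divisor $n_c-1$, and put

$$B=\frac12\sum_{t,c}w_c\left[(\mu_{ct}-\mu_t)^2-\frac{\sigma_{ct}^2}{n_c}\right],\qquad W=\frac12\sum_{t,c}w_c\sigma_{ct}^2 .$$

Then $B+W$ is the population variance averaged over the two arms, and $B/(B+W)$ is an intracluster correlation.

**Theorem 5.** *Suppose PPS is possible, $s$ is even, $q$ is a positive integer, and $n_c\ge\max(2,q)$ for all $c$.*

*(a) Sample clusters subject to (C1) and (C3), treat half of them completely at random, and draw independent SRSs of $q$ units. The HT-PPS estimator $(2/s)\sum_{c\in S}Z_c\bar Y_c$ satisfies*

$$\mathrm{MSE}(\mathbf y)\le\frac4{s-1}\left(B+\frac Wq\right).$$

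*(b) Suppose a strategy measures at most $sq$ units in at most $s$ clusters, and satisfies $\mathrm{MSE}\le A_1B+A_2W$ for all $\mathbf y$, with constants $A_1,A_2\ge0$. Then $A_1\ge4/s$ and $A_2\ge4/(sq)$.*

The proof is in Appendix D. With a scheme satisfying (C3), the proposal of Xiong and Higgins therefore minimizes both coefficients at once, to within a factor $s/(s-1)$.

### 3.6 Bounded outcomes and higher moments

For $2<\nu<\infty$, let $\mathcal Y_\nu$ be the set of $\mathbf y$ with $(2n)^{-1}\sum|y_{kct}|^\nu\le1$, and let $\gamma=\nu/(\nu-2)$. For $\nu=\infty$, let $\mathcal Y_\nu$ be the set with all $|y_{kct}|\le1$, and let $\gamma=1$. Put

$$V=\left(\sum_cw_cr_c^\gamma\right)^{1/\gamma},\qquad\varepsilon=r_*\left(r_*/V\right)^\gamma .$$

**Theorem 6.** *For all cluster sizes, all $s$ and all $2<\nu\le\infty$,*

$$4V\left(1-7\varepsilon^{1/3}\right)\le\inf_{\text{strategies}}\ \sup_{\mathbf y\in\mathcal Y_\nu}\mathrm{MSE}(\mathbf y)\le4V .$$

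*Every regular design with $\hat\delta_{\rm HT}$ satisfies the upper bound.*

The proof is in Appendix E. The quantity $\varepsilon$ bounds the share of the worst-case variance contributed by any one sampled cluster. When it tends to zero, capped PPS is asymptotically minimax, and the design does not depend on $\nu$.

When PPS is possible, $V=\varepsilon=1/s$. The same bounds then hold for the class $\{M\le1\}$, by Theorem 4(a) and because this class contains $\mathcal Y_\infty$. For $\nu=\infty$ the exponent $1/3$ cannot be improved, by Theorem 3.1 of Sudijono et al. (2026).

## 4 Allowing for stratification

Now let the feasible samples be any family $\mathcal F$ that contains all singletons and is closed under taking subsets. It is a *matroid* if, whenever $I,J\in\mathcal F$ and $|I|<|J|$, some $c\in J\setminus I$ has $I\cup\{c\}\in\mathcal F$. Stratum quotas form a matroid. So do nested quotas for districts, provinces and the whole study. Another example arises when each field team can serve one cluster from its own list.

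Let $\mathcal P$ be the convex hull of the indicator vectors of feasible samples, and define

$$\pi=\arg\max_{p\in\mathcal P}\sum_cw_c\log p_c. \tag{6}$$

For the constraint $|S|\le s$, the Karush-Kuhn-Tucker conditions give (2). For a general matroid, $\pi$ is the lexicographically optimal base of Fujishige (1980). Define $r_c$, $r_*$, $\lambda$ and regular designs from $\pi$ as before.

**Theorem 7.** *(a) If $\mathcal F$ is a matroid, Lemma 1 and Theorems 2, 3, 4 and 6 hold with $\pi$ given by (6), apart from the closed forms involving $s$. The minimax risk is*

$$4\lambda(\pi)=4\min_{p\in\mathcal P}\lambda(p).$$

*(b) If $\mathcal F$ is not a matroid, there are cluster sizes for which the minimax risk is strictly larger than $4\min_{p\in\mathcal P}\lambda(p)$.*

The proof is in Appendix F. With stratum quotas, (6) is capped PPS within each stratum. If stratum $U$ has quota $s_U$ and PPS is possible in every stratum, then $\lambda$ solves

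$$\sum_U\left(\sqrt{w(U)}-\sqrt{\lambda s_U}\right)_+^2=\lambda .$$

Proportional quotas $s_U=s\,w(U)$ recover the unstratified value $4/(1+\sqrt s)^2$.

## 5 Numerical example

Consider 500 villages, of which 50 have 900 residents and 450 have 100. PPS is possible for $s\le100$, and the budget is saturated for $s\ge116$. Table 1 evaluates Theorems 2, 4(a) and 3(a).

| Sampled clusters | Minimax risk | Minimax risk if unbiased | Lower bound under SRS |
|---|---|---|---|
| 20 | 0.1336 | 0.2000 | 0.3431 |
| 40 | 0.0746 | 0.1000 | 0.2222 |
| 100 | 0.0331 | 0.0400 | 0.1154 |
| 200 | 0.0307 | 0.0400 | 0.0668 |
| 500 | 0.0307 | 0.0400 | 0.0307 |

*Table 1: Risk under criterion (1). The last column applies to every estimator.*

The minimax strategy with 25 villages has risk $1/9$. No estimator does as well with an SRS of 100 villages.

Saturation occurs because a second moment allows all the variation to lie in the largest clusters. For bounded outcomes, the constant $V$ of Theorem 6 keeps decreasing with $s$.

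## 6 Conclusion

Under a second-moment criterion, capped PPS sampling is exactly minimax for CREs with arbitrary known cluster sizes. Neither adaptivity nor nonlinear estimation lowers the risk. Below saturation, every non-adaptive minimax design has these inclusion probabilities.

For location-invariant estimation and for bounded outcomes, we have determined the minimax value only up to the factors in Theorems 4(b) and 6. Budgets in which clusters have different costs need not be matroids, and Theorem 7(b) shows that such budgets require a different formula.

## Appendix A: Properties of the design

The proofs of Lemma 1 and Theorems 2, 3, 4 and 6 are written for an arbitrary matroid $\mathcal F$, with $\pi$ given by (6). This includes the constraint $|S|\le s$. We first prove Lemma 1.

### A.1 Level sets of the weights

Since singletons are feasible, every $\pi_c$ is positive. The first-order condition for (6) gives

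$$r(S)\le\sum_c\pi_cr_c=1\qquad\text{for all }S\in\mathcal F.$$

For $u>0$, let $A_u=\{c:r_c\ge u\}$, and let $\mathrm{rk}(A_u)$ be the size of its largest feasible subset. Then $\pi(A_u)\le\mathrm{rk}(A_u)$, because $\pi\in\mathcal P$.

Add clusters in decreasing order of $r_c$ whenever feasibility allows. By the matroid property, the resulting set $S^\circ$ has $|S^\circ\cap A_u|=\mathrm{rk}(A_u)$ for all $u$. Hence

$$\int_0^\infty\mathrm{rk}(A_u)\,du=r(S^\circ)\le1=\int_0^\infty\pi(A_u)\,du .$$

Both integrands are left-continuous step functions, so $\pi(A_u)=\mathrm{rk}(A_u)$ for all $u>0$.

Every feasible $S$ therefore has $|S\cap A_u|\le\pi(A_u)$. Taking nonnegative combinations of these inequalities gives (3). Under (C1), the mean of $|S\cap A_u|$ equals its upper bound, so this count is nonrandom. The count at each value of $r_c$ is then nonrandom, and $r(S)=\mathbb E\,r(S)=1$.

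### A.2 Existence of regular designs

The maximal feasible sets are called *bases*. Taking $u$ small above shows that $\sum_c\pi_c$ is the size of a base. Hence $\pi$ lies in the convex hull of the indicator vectors of bases.

We use the following theorem (Anari, Oveis Gharan and Vinzant, 2021; Brändén and Huh, 2020). For every matroid, the polynomial $g(x)=\sum_{F\text{ a base}}\prod_{c\in F}x_c$ has a concave logarithm on $(0,\infty)^\ell$.

Draw the base $F$ with probability $\prod_{c\in F}x_c/g(x)$. Differentiation gives

$$x_cx_{c'}\,\partial_c\partial_{c'}\log g=\mathrm{Cov}(S_c,S_{c'})-\mathbf 1\{c=c'\}\,\mathbb ES_c .$$

This matrix is negative semidefinite, so the design satisfies (C3) with its own inclusion probabilities.

These designs form an exponential family, whose mean vectors fill the relative interior of the convex hull of the bases. Choose a sequence of them with means tending to $\pi$, and pass to a convergent subsequence. The limit satisfies (C1) and (C3). Coin flips give (C2). ∎

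## Appendix B: The minimax risk

We prove Theorem 2. Put

$$m_c=\frac{\mu_{c1}+\mu_{c0}}2,\qquad d_c=\frac{\mu_{c1}-\mu_{c0}}2,\qquad h_c=\left(1-\sqrt{\lambda/r_c}\right)_+ .$$

Then $\delta=2\sum_cw_cd_c$ and $\alpha_c=r_c(1-h_c)$. By (4) and (5),

$$\sum_cw_ch_c^2=\lambda,\qquad\pi_c\alpha_c-w_c=-w_ch_c,\qquad\pi_c\alpha_c^2\le\lambda w_c. \tag{7}$$

### B.1 Upper bound

We may suppose that the within-cluster samples are drawn in advance for all clusters. Let $\hat m_c$ and $\hat d_c$ be the sample versions of $m_c$ and $d_c$, so that $\bar Y_c=\hat m_c+Z_c\hat d_c$ for $c\in S$. Jensen's inequality gives

$$\mathbb E(\hat m_c^2+\hat d_c^2)\le M_c:=\frac1{2n_c}\sum_{k,t}y_{kct}^2,\qquad\text{where }\sum_cw_cM_c=M. \tag{8}$$

Write

$$\frac{\hat\delta_*-\delta}2=\sum_c\alpha_cZ_c\hat m_c+D_0,\qquad D_0=\sum_c\alpha_cS_c\hat d_c-\sum_cw_cd_c .$$

By (C2) the two terms are orthogonal, and

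$$\frac{\mathrm{MSE}}4=\sum_c\pi_c\alpha_c^2\,\mathbb E\hat m_c^2+\mathbb ED_0^2. \tag{9}$$

Conditioning on $S$ gives

$$\mathbb ED_0^2=\sum_c\pi_c\alpha_c^2\,\mathrm{Var}(\hat d_c)+\mathrm{Var}\Big(\sum_c\alpha_cS_cd_c\Big)+\Big(\sum_c(\pi_c\alpha_c-w_c)d_c\Big)^2. \tag{10}$$

Decompose $d_c=\bar d_c+e_c$, where $\bar d_c$ is the $w$-weighted mean of $d$ over the clusters with the same value of $r$ as $c$. By Lemma 1, $\sum_c\alpha_cS_c\bar d_c$ is nonrandom. By (C3) and (7), the second term of (10) is therefore at most $\lambda\sum_cw_ce_c^2$.

Since $h_c$ depends on $c$ only through $r_c$, the third term is $(\sum_cw_ch_c\bar d_c)^2$. By Cauchy-Schwarz and (7), it is at most $\lambda\sum_cw_c\bar d_c^2$.

As $\sum_cw_c(e_c^2+\bar d_c^2)=\sum_cw_cd_c^2$, we obtain

$$\mathbb ED_0^2\le\lambda\sum_cw_c\,\mathbb E\hat d_c^2. \tag{11}$$

Equations (7), (8), (9) and (11) give $\mathrm{MSE}\le4\lambda M$.

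### B.2 Adaptive designs

The following fact is standard.

**Lemma 8.** *Let $\mathbf y$ be drawn from a prior, with all prior variables independent of the seed. Given the seed and the data, posterior distributions and likelihood ratios are those obtained by treating the list of measured potential outcomes as fixed in advance.*

*Proof.* Fix the seed and an ordered list $O$ of coordinates of $\mathbf y$. The event that the design measures exactly this list is determined by $\mathbf y_O$. On this event, conditioning on the data is therefore the same as conditioning on $\mathbf y_O$, and the likelihood is that of $\mathbf y_O$. There are finitely many lists. ∎

### B.3 Lower bound

Let $j_c=h_c/(1-h_c)$ and $G=\sum_cw_ch_c$. If $h_c>0$, then $w_c=\lambda\pi_c(1+j_c)^2$. So for every $c$,

$$w_ch_c^2=\lambda\pi_cj_c^2,\qquad w_ch_c=\lambda\pi_cj_c(1+j_c).$$

The first identity and (7) give $\sum_c\pi_cj_c^2=1$. The second then gives

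$$G=\lambda\Big(1+\sum_c\pi_cj_c\Big). \tag{12}$$

Take outcomes that are constant within clusters, with

$$d_c=\theta h_c,\qquad\theta\sim N(0,1),\qquad m_c\sim N\big(0,\,h_c(1-h_c)\big), \tag{13}$$

where $\theta,m_1,\dots,m_\ell$ are independent. Then $\delta=2G\theta$ and $\mathbb EM=G$.

A sampled cluster reveals only $X_c=Z_c\bar Y_c=\theta h_c+Z_cm_c$. In either arm this adds $j_c$ to the posterior precision of $\theta$. By (1) and Lemma 8, every strategy satisfies

$$RG\ \ge\ \mathbb E(\hat\delta-\delta)^2\ \ge\ \mathbb E\,\frac{4G^2}{1+j(S)}. \tag{14}$$

Since $j_c$ is a nonnegative nondecreasing function of $r_c$, (3) gives $j(S)\le\sum_c\pi_cj_c$. By (12), $R\ge4\lambda$.

Finally, if $\pi_c=sw_c$, equation (4) reads $(1-\sqrt{us})_+^2=u$. Thus $\sqrt\lambda=1/(1+\sqrt s)$ and $\alpha_c=1/(s+\sqrt s)$. ∎

## Appendix C: Necessity

We prove Theorem 3.

(a) Repeat Appendix B.3 with $p$, $w_c/p_c$ and $\lambda(p)$ in place of $\pi$, $r_c$ and $\lambda$. The derivations of (12) and (14) use no other property of $\pi$. For a non-adaptive design, $\mathbb E\,j(S)=\sum_cp_cj_c$. Jensen's inequality in (14) then gives $R\ge4\lambda(p)$.

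(b) Here $0<h_c<1$ and $\pi_c\alpha_c^2=\lambda w_c$ for all $c$. If $R=4\lambda$, equality holds throughout (14), and $j(S)=\sum_c\pi_cj_c$ almost surely. Under (13), the estimator is then almost surely the posterior mean

$$\frac{2G}{1+j(S)}\sum_{c\in S}\frac{X_c}{1-h_c}=2\sum_{c\in S}\sqrt{\lambda r_c}\,X_c=\hat\delta_* .$$

Given the seed, $(X_c)_{c\in S}$ has a positive density on $\mathbb R^S$. By Fubini's theorem, $\hat\delta$ and $\hat\delta_*$ have the same mean squared error for Lebesgue-almost every cluster-constant outcome vector $(m,d)\in\mathbb R^{2\ell}$. Hence the quadratic form

$$Q(m,d)=\lambda\sum_cw_c(m_c^2+d_c^2)-\mathbb E\Big(\sum_c\alpha_cZ_cm_c+\sum_c(\alpha_cS_c-w_c)d_c\Big)^2$$

is nonnegative almost everywhere, and so everywhere. Its mean under (13) is zero. It therefore vanishes on the support of that prior, which contains every $(m,0)$.

The identity $Q(m,0)=0$ gives (C1), and also $\mathbb EZ_cZ_{c'}=0$ for $c\ne c'$.

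A nonnegative quadratic form that vanishes when $d=0$ has no terms $m_cd_{c'}$. Thus

$$\mathbb E\,Z_c(\alpha_{c'}S_{c'}-w_{c'})=0\qquad\text{for all }c,c'.$$

Multiply by $r_{c'}/\alpha_{c'}$ and sum over $c'$. Since $r(S)=1$ by Lemma 1,

$$\Big(1-\sum_{c'}\frac{w_{c'}}{1-h_{c'}}\Big)\,\mathbb EZ_c=0 .$$

The factor in parentheses is negative. So $\mathbb EZ_c=0$, and then $\mathbb EZ_cS_{c'}=0$. This proves (C2).

Finally, $Q(0,d)\ge0$ gives $\mathrm{Var}(\sum_c\alpha_cd_cS_c)\le\sum_c\pi_c\alpha_c^2d_c^2$ for all $d$, which is (C3). ∎

## Appendix D: Unbiasedness, invariance and within-cluster sampling

### D.1 Proof of Theorem 4(a)

Conditions (C1) and (C2) make $\hat\delta_{\rm HT}$ unbiased. Equations (9) and (10) hold with $r_c$ in place of $\alpha_c$, and the last term of (10) is then zero. By (C3) and (8),

$$\mathrm{MSE}\le4\sum_cw_cr_cM_c\le4r_*M. \tag{15}$$

For the lower bound we use the argument of Chapman and Robbins (1951). Let $A=\{c:r_c=r_*\}$ and $k=\pi(A)=w(A)/r_*$. By (3), $|S\cap A|\le k$.

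Let $P_\theta$ be the following law for cluster-constant outcomes. Off $A$ they are zero. On $A$, $d_c=\theta$ and the $m_c$ are independent $N(0,1)$. By Lemma 8, the likelihood ratio of the data under $P_\theta$ to $P_0$ is

$$L=\prod_{c\in S\cap A}\exp(\theta X_c-\theta^2/2),\qquad X_c=Z_c\bar Y_c .$$

Hence $\mathbb E_0L^2=\mathbb E_{2\theta}\,e^{\theta^2|S\cap A|}\le e^{k\theta^2}$.

An unbiased strategy with finite risk $R$ has $\mathbb E_\theta\hat\delta=2\theta w(A)$ and $\mathbb E_0\hat\delta^2\le R\,w(A)$. By Cauchy-Schwarz,

$$4\theta^2w(A)^2=\big(\mathbb E_0\,\hat\delta(L-1)\big)^2\le R\,w(A)\big(e^{k\theta^2}-1\big).$$

Letting $\theta\to0$ gives $R\ge4w(A)/k=4r_*$. ∎

### D.2 Proof of Theorem 4(b)

Invariance follows from $r(S)=1$. We may therefore shift the outcomes so that $M=M_0$. Put $\bar m=\sum_{c\in S}r_c\hat m_c$. Then $(\hat\delta_{\rm L}-\delta)/2=D_0+D_1-D_2$, where $D_0$ is as in Appendix B.1 and

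$$D_1=\sum_{c\in S}\frac{\alpha_c(\hat m_c-\bar m)}{1-r_c}Z_c,\qquad D_2=\sum_{c\ne c'}\frac{\alpha_cr_{c'}\hat d_{c'}}{1-r_c}Z_cZ_{c'} .$$

Given the sampled clusters and units, these terms have degrees 0, 1 and 2 in the coin flips, so they are orthogonal.

Using $\alpha_c^2\le\lambda r_c$ and $\sum_{c\in S}r_c(\hat m_c-\bar m)^2\le\sum_{c\in S}r_c\hat m_c^2$,

$$\mathbb ED_1^2\le\frac\lambda{(1-r_*)^2}\sum_cw_c\,\mathbb E\hat m_c^2 .$$

Using $(a+b)^2\le2a^2+2b^2$ for each unordered pair, and $\sum_{c\in S}\alpha_c^2\le\lambda$,

$$\mathbb ED_2^2\le\frac{2\lambda r_*}{(1-r_*)^2}\sum_cw_c\,\mathbb E\hat d_c^2 .$$

Add (11), note that $1+2r_*/(1-r_*)^2=(1+r_*^2)/(1-r_*)^2$, and apply (8). This proves the upper bound. The lower bound follows from Theorem 2, because $M_0\le M$.

If $\alpha_c$ is replaced by $r_c$, all three terms have mean zero. Also $r_c^2\le r_*r_c$, and (10) and (C3) give (11) with $r_*$ in place of $\lambda$. The same proof then applies. ∎

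### D.3 Proof of Theorem 5

(a) Shifting each arm separately changes neither the error nor $B$ and $W$, so assume $\mu_1=\mu_0=0$. Half the error is

$$\frac1s\sum_cZ_c\hat m_c+\frac1s\sum_cS_c\hat d_c .$$

Given the sampled clusters and units, the first term has mean zero. Since $\mathbb E(Z_cZ_{c'}\mid S)=-1/(s-1)$ for distinct sampled clusters, its conditional variance is at most $\sum_{c\in S}\hat m_c^2/\{s(s-1)\}$. By (10) with $\alpha_c=1/s$ and (C3), the second term has second moment at most $s^{-1}\sum_cw_c\mathbb E\hat d_c^2$. The bound follows, because

$$\sum_cw_c\,\mathbb E(\hat m_c^2+\hat d_c^2)=\frac12\sum_{t,c}w_c\left[\mu_{ct}^2+\Big(\frac1q-\frac1{n_c}\Big)\sigma_{ct}^2\right]=B+\frac Wq .$$

(b) Let $y_{kct}=u_c+e_{kc}+(2t-1)\theta$. Here $u_c$, $e_{kc}$ and $\theta$ are independent centered normal variables with positive variances $b$, $a$ and $v$. Then $\mathbb EW=a$. Also $\mathbb EB\le b$, since

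$$\mathbb E\sum_cw_c(\mu_{ct}-\mu_t)^2\le\sum_cw_c\left(b+\frac a{n_c}\right).$$

A cluster with $x$ measured units adds $x/(bx+a)$ to the posterior precision of $\theta$. This function is increasing, concave and zero at $x=0$, so the total added is at most $s/(b+a/q)$. By Lemma 8,

$$A_1b+A_2a\ge\frac4{1/v+s/(b+a/q)} .$$

Let $v\to\infty$, and then let $a\to0$ or $b\to0$. ∎

## Appendix E: Bounded outcomes and higher moments

We prove Theorem 6. The upper bound follows from the first inequality in (15) and Hölder's inequality with exponents $\gamma$ and $\nu/2$.

For the lower bound we apply the van Trees argument (Gill and Levit, 1995) to a weighted version of the binary prior of Sudijono et al. (2026). We may assume $7\varepsilon^{1/3}<1$. Put $x=(10\varepsilon)^{1/3}<1$, $T=x/\sqrt\varepsilon$, and

$$b_c=(r_c/V)^{(\gamma-1)/2},\qquad a_c=r_cb_c/\sqrt V .$$

Substitution gives

$$\sum_c\pi_ca_c^2=1,\qquad\sum_cw_cb_ca_c=\sqrt V,\qquad\max_ca_c^2=\varepsilon .$$

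By (3), $\sum_{c\in S}a_c^2\le1$ for every feasible $S$.

Draw $\theta$ from the density $f(\theta)\propto(1-\theta^2/T^2)^2$ on $[-T,T]$. Its Fisher information is $10/T^2=x$, and $|\theta|a_c\le x$. Independently draw $U_c$ uniformly on $(-1,1)$, and set

$$y_{kc1}=b_c\,\mathrm{sign}(\theta a_c-U_c),\qquad y_{kc0}=b_c\,\mathrm{sign}(-\theta a_c-U_c).$$

These outcomes lie in $\mathcal Y_\nu$, because $\sum_cw_cb_c^\nu=1$ for finite $\nu$ and $b_c=1$ for $\nu=\infty$.

For a sampled cluster let $X_c=Z_c\bar Y_c/b_c\in\{\pm1\}$. Given $\theta$ and the history before $c$ is measured, $X_c=1$ with probability $(1+\theta a_c)/2$ in either arm. The score of the joint density of $\theta$ and the data is

$$\Psi=\frac{f'(\theta)}{f(\theta)}+\sum_{c\in S}\frac{a_cX_c}{1+\theta a_cX_c}.$$

Given $\theta$, the summands in sampling order are martingale differences with conditional variances $a_c^2/(1-\theta^2a_c^2)$. Thus $\mathbb E\Psi^2\le x+1/(1-x^2)$.

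The treatment effect in cluster $c$ is $2b_c\,\mathrm{sign}(\theta)$ on the event $|U_c|<|\theta|a_c$, and almost surely zero otherwise. On that event $X_c=\mathrm{sign}(\theta)$ in either arm. By Lemma 8, the mean of $\delta$ given $\theta$, the seed and the data is

$$g=\sum_{c\notin S}2w_cb_ca_c\theta+\sum_{c\in S}\frac{4w_cb_ca_c\theta}{1+|\theta|a_c}\,\mathbf 1\{X_c=\mathrm{sign}\,\theta\}.$$

For fixed data this is Lipschitz in $\theta$. For $\theta\ne0$, the derivative of a sampled cluster's term is $4w_cb_ca_c\mathbf 1\{X_c=\mathrm{sign}\,\theta\}/(1+|\theta|a_c)^2$. Its mean given $\theta$ and $c\in S$ is $2w_cb_ca_c/(1+|\theta|a_c)$. Therefore $\mathbb E\,\partial_\theta g\ge2\sqrt V/(1+x)$.

We may assume $\mathbb E\hat\delta^2<\infty$. Since $f(\pm T)=0$, integration by parts in $\theta$ gives $\mathbb E(\hat\delta-g)\Psi=\mathbb E\,\partial_\theta g$. By Cauchy-Schwarz,

$$\mathbb E(\hat\delta-\delta)^2\ge\mathbb E(\hat\delta-g)^2\ge\frac{4V}{(1+x)^2\{x+1/(1-x^2)\}}\ge4V\left(\frac{1-x}{1+x}-x\right)\ge4V(1-3x).$$

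The third inequality uses $1/(x+1/u)\ge u-x$ for $0<u\le1$. Since $3\cdot10^{1/3}<7$, the theorem follows. ∎

## Appendix F: General sampling constraints

### F.1 Proof of Theorem 7(a)

Appendices A–E prove everything except that $\pi$ minimizes $\lambda(p)$. For $p\in\mathcal P$,

$$\left(\sqrt{w_c}-\sqrt{\lambda p_c}\right)_+^2\ge w_ch_c-\lambda p_cj_c .$$

Indeed, if $w_c\le\lambda p_c$, the right side is nonpositive. Otherwise the inequality follows from $w_c(1-h_c)+\lambda p_c/(1-h_c)\ge2\sqrt{\lambda p_cw_c}$.

By (3), $\sum_cp_cj_c\le\sum_c\pi_cj_c$. Summing over $c$ and using (12), the left side of (4) at $u=\lambda$ is at least $\lambda$. Hence $\lambda(p)\ge\lambda$. ∎

### F.2 Proof of Theorem 7(b)

A nonempty family closed under subsets is a matroid as soon as the defining property holds for pairs with $|I\setminus J|=1$ and $|J\setminus I|=2$ (Schrijver, 2003, Section 39.1). So, after relabeling, there are feasible sets $I=K\cup\{1\}$ and $J=K\cup\{2,3\}$, with $K=I\cap J$, such that $I\cup\{2\}$ and $I\cup\{3\}$ are infeasible.

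Let $p=\frac34\mathbf 1_I+\frac14\mathbf 1_J\in\mathcal P$. Put $j_c=3\tau$ on $K$, $j_1=2\tau$, $j_2=j_3=\tau$, and $j_c=0$ elsewhere, with $\tau>0$ chosen so that $\sum_cp_cj_c^2=1$. Among the feasible subsets of $I\cup J$, only $I$ and $J$ maximize $j(S)$, and the maximum is $\sum_cp_cj_c$. Indeed, a set that omits an element of $K$ has $j(S)\le j(K)+\tau$, while $j(I)=j(J)=j(K)+2\tau$.

Allow zero shares for the moment, and set $w_c=\lambda p_c(1+j_c)^2$, with $\lambda$ chosen so that the shares sum to one. Then $\lambda(p)=\lambda$. Use the prior (13) with $h_c=j_c/(1+j_c)$, so that outcomes are zero outside $I\cup J$. For feasible $S\subseteq I\cup J$ define

$$v_S=\mathrm{Var}\big(\delta/2\mid X_c,\ c\in S\big)-\lambda\,\mathbb EM .$$

As in Appendix B.3, $v_I=v_J=0$ and every other $v_S$ is positive. For $S\in\{I,J\}$, the posterior mean of $\delta/2$ is $\sum_{c\in S}\alpha_cX_c$, where $\alpha_c=\lambda(1+j_c)$ and $p_c\alpha_c^2=\lambda w_c$.

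Now perturb the prior by a small $\eta>0$. Put $k=(w_2+w_3)/\alpha_2$. Add $\sqrt\eta\,\xi/\alpha_2$ to both $d_2$ and $d_3$, where $\xi$ is an independent $N(0,1)$ variable. Also add $4\eta(k-1)/\alpha_2^2$ to the variance of $m_2$. The $m_c$ remain independent and symmetric, so $v_S$ still does not depend on the treatment assignment.

The covariance matrix of the observations is nonsingular at $\eta=0$, so each $v_S$ is smooth in $\eta$ there. A Gaussian conditional variance is a minimum over linear predictors, and its derivative can be computed with the minimizing coefficients held fixed. This gives

$$v_I'(0)=k^2-\tfrac12-(k-1),\qquad v_J'(0)=(2-k)^2-\tfrac12+3(k-1).$$

Both equal $k^2-k+\frac12\ge\frac14$. Hence every $v_S$ is positive for small $\eta$. By Lemma 8, every strategy has

$$R\ge\frac{\min_S\mathrm{Var}(\delta\mid X_c,\ c\in S)}{\mathbb EM}>4\lambda(p).$$

With the perturbed prior and $p$ held fixed, both sides of the strict inequality are continuous in $w$. It therefore holds for some positive rational shares, which correspond to integer cluster sizes. ∎
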